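# A Sharp Threshold for Neutral Pairwise Stability in Random Matching Games with Additive Externalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Neutral agents expect no reaction when they deviate. For such agents, a one-to-one matching game with additive externalities has a pairwise stable matching whenever all values are non-negative, but may have none otherwise. We determine how much negativity a typical game tolerates. Take $n$ agents on each side, draw all values independently and uniformly from $[-\varepsilon,1-\varepsilon]$ with $\varepsilon\le 1/2$, and let $n\varepsilon^4/\ln n\to c$. With high probability there are $n^{(2-c)n/4+o(n)}$ neutral pairwise stable matchings if $c<2$, and none if $c>2$. For $c<1$ we give a polynomial-time algorithm that finds one with high probability. For $1<c<2$ we show that, with high probability, almost every stable matching is surrounded by a band of linear width that contains no other.

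## 1 Introduction

Participants in a two-sided market often care about matches other than their own. A firm, for example, is affected by whom its rivals hire. Brânzei, Michalak, Rahwan, Larson and Jennings [3] introduced a succinct model of such markets, in which every match has a value for every agent and utilities are sums of these values. An agent who considers a deviation may be *neutral*, *optimistic* or *pessimistic* about the response of the others.

For neutral agents in one-to-one games, they prove two contrasting facts. If all values are non-negative, then the Gale–Shapley algorithm, run without regard to externalities, returns a pairwise stable matching [3, Theorem 12]. If negative values are allowed, then four agents suffice to destroy existence [3, Example 5]. The reason is that a new couple may break up two old ones. If each partner dislikes the other's current match, they may deviate just to end those matches.

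A large market has many opportunities for such deviations, but it also has many matchings with which to avoid them. This raises the question that we answer here: *what fraction of the values can be negative before a typical game loses its stable matchings?*

We study games with $n$ agents per side whose values are independent and uniform on $[-\varepsilon,1-\varepsilon]$, where $\varepsilon\le1/2$ is the probability that a value is negative. All of the following statements hold with high probability in this model.

- Neutral pairwise stability has a sharp threshold at
$$\varepsilon^*=\left(\frac{2\ln n}{n}\right)^{1/4},$$
and we find the leading term of the logarithm of the number of stable matchings below it (Theorem 1). In particular, a random non-negative game has $n^{n/2+o(n)}$ of them. Without externalities the expected number is only about $n\ln n/e$ [13].
- Any rule that picks a perfect matching without looking at externalities fails once $\varepsilon\gg n^{-1/2}$ (Theorem 2). A different polynomial-time algorithm works up to any constant fraction of $\varepsilon^*$ below $2^{-1/4}\approx0.84$ (Theorem 3).
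- At constant fractions between $2^{-1/4}$ and $1$, almost every stable matching has no other stable matching in a range of linear distances from it (Theorem 4).

We also show that, for $\varepsilon\le1/4$, optimistic and pessimistic pairwise stability and neutral set stability have no such transition.

The threshold has a short explanation. Each agent has about $\sqrt n$ partners that are nearly ideal for both sides, which gives about $n^{n/2}$ candidate matchings. Each candidate has about $n^2\varepsilon^4/4$ blocking pairs on average. These quantities balance when $n^2\varepsilon^4/4=\frac12n\ln n$. The main difficulty is to prove existence all the way up to this point.

## 2 The Model

Let $N=M\cup W$ be the set of agents, with $|M|=|W|=n$. A *match* is a pair $e\in M\times W$, and a *matching* is a set of disjoint matches. We write $A(z)$ for the match of $A$ that contains agent $z$.

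**Definition 1 (Matching Game with Additive Externalities [3]).** The game specifies a value $\Pi(e|z)$ for every match $e$ and agent $z$. The utility of $z$ in matching $A$ is $\sum_{e\in A}\Pi(e|z)$.

We call $\Pi(e|z)$ an *own value* if $z\in e$ and an *externality* otherwise.

A coalition deviates by severing matches and forming new ones among its members, with each member taking some action. It *blocks* if no member expects to lose and some member expects to gain. A neutral agent expects the outsiders to do nothing further. An optimistic agent expects the reorganization of the outsiders that is best for it, and a pessimistic agent expects the one that is worst.

**Definition 2 (Stability [3]).** A matching is *setwise stable* if no coalition blocks it, and *pairwise stable* if no coalition of one or two agents blocks it.

Unless stated otherwise, *stable* means neutral pairwise stable.

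**Definition 3 (Random Game).** For $0\le\varepsilon\le1/2$, the game $G(n,\varepsilon)$ has all $2n^3$ values independent and uniform on $[-\varepsilon,1-\varepsilon]$.

Throughout, $\varepsilon$ may depend on $n$, $L=\ln n$, and $n$ is sufficiently large. An event holds *with high probability* (w.h.p.) if its probability tends to $1$. Ties have probability zero and are ignored.

For a match $f=(m,w)$, and for a match $e$ and an agent $z\notin e$, put
$$x_f=1-\varepsilon-\Pi(f|m),\qquad y_f=1-\varepsilon-\Pi(f|w),\qquad s(e,z)=\Pi(e|z)+\varepsilon .$$
These variables are independent and uniform on $[0,1]$. Suppose that $m$ and $w$ are both matched in $A$, but not to each other. Forming $f=(m,w)$ removes both $A(m)$ and $A(w)$. Under neutrality, $f$ therefore blocks $A$ exactly when
$$x_f+s(A(w),m)<x_{A(m)}+\varepsilon\quad\text{and}\quad y_f+s(A(m),w)<y_{A(w)}+\varepsilon. \tag{1}$$

The *bundle* of $f=(m,w)$ consists of $x_f$, $y_f$, the variables $s(e,m)$ with $w\in e\ne f$, and the variables $s(e,w)$ with $m\in e\neq f$. Every variable lies in exactly one bundle, so the bundles are independent.

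We use two standard estimates, proved in the Appendix.

**(F1)** Let $Y$ be a sum of independent $[0,1]$-valued variables with $\mathbb EY\le\bar y$. For $0<\delta\le1$ and $u>0$,
$$\Pr[Y>(1+\delta)\bar y+u]\le e^{-\delta u},\qquad \Pr[Y\ge u]\le(e\bar y/u)^u .$$

**(F2)** Let $r\le n$. If the edges of $K_{r,r}$ are present independently, each with probability at least $L^2/(2r)$, then there is a perfect matching except with probability $n^{-\omega(1)}$.

## 3 Pairwise Stability

In this section we locate the threshold for neutral agents and study the problem of finding a stable matching below it. We then turn to the other two attitudes.

### 3.1 Neutral Stability

**Theorem 1.** *Suppose that $n\varepsilon^4/\ln n\to c\in[0,\infty]$. The following hold w.h.p. in $G(n,\varepsilon)$.*

1. *If $c<2$, the number of neutral pairwise stable matchings is $n^{(2-c)n/4+o(n)}$.*
2. *If $c>2$, there is no neutral pairwise stable matching.*

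#### The upper bound

Call a matching $A$ *tidy* if $|A|\ge n-n^{2/3}$ and $\sum_{e\in A}x_ey_e\le\sqrt n\,L$.

**Lemma 1.** *W.h.p. every stable matching is tidy.*

*Proof.* There are at most $(n+1)^n$ matchings, so it suffices to show that each is stable and not tidy with probability $e^{-\omega(nL)}$.

Two unmatched agents on opposite sides block when both own values of their match are positive, which has probability at least $1/4$. These events are independent. Thus a matching with fewer than $n-n^{2/3}$ matches is stable with probability at most $(3/4)^{n^{4/3}}$.

For any other $A$, condition on $(x_e,y_e)_{e\in A}$. The sum of two independent uniform variables is below $v\in[0,1]$ with probability $v^2/2$. By (1), for distinct $e,e'\in A$, the man of $e$ and the woman of $e'$ block with probability at least $x_e^2y_{e'}^2/4$. These events depend on different bundles. By Cauchy–Schwarz, $A$ is stable with probability at most
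$$\exp\Big(-\tfrac14\sum_{e\ne e'}x_e^2y_{e'}^2\Big)\le\exp\Big(\tfrac n4-\tfrac14\Big(\sum_{e\in A}x_ey_e\Big)^2\Big).$$
If $A$ is not tidy, this is at most $e^{n/4-nL^2/4}$. ∎

For $\theta\ge1$ we have $\mathbb E e^{-\theta x_ey_e}\le\int_0^1\min(1,1/(\theta v))\,dv=(1+\ln\theta)/\theta$. Taking $\theta=\sqrt n/L$, Markov's inequality gives, for every fixed set $I$ of at most $2n$ matches,
$$\Pr\Big[\sum_{e\in I}x_ey_e\le2\sqrt n\,L\Big]\le e^{2n}\Big(\frac{L^2}{\sqrt n}\Big)^{|I|}=n^{-|I|/2+o(n)} . \tag{2}$$

Let $f=(m,w)\notin A$ have both agents matched in $A$. Say that $f$ *hits* $A$ if
$$x_f+s(A(w),m)<\varepsilon\quad\text{and}\quad y_f+s(A(m),w)<\varepsilon .$$
This event implies (1), depends only on the bundle of $f$, and has probability $p_0=\varepsilon^4/4$.

*Proof of the upper bounds in Theorem 1.* If $|A|\ge n-n^{2/3}$, then $(1-o(1))n^2$ pairs can hit $A$. They do so independently of each other and of $(x_e,y_e)_{e\in A}$. By (2), the expected number of tidy stable matchings is at most
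$$(n+1)^n\cdot n^{-n/2+o(n)}\cdot e^{-(1-o(1))n^2\varepsilon^4/4}.$$
This is $n^{(2-c)n/4+o(n)}$ for finite $c$, and it tends to zero for every $c>2$. Markov's inequality and Lemma 1 complete the proof. ∎

#### The lower bound

We first reduce stability to a family of independent constraints. We then impose the constraints in random order and follow the logarithm of the mass of the surviving matchings. A second moment estimate controls the ordinary fluctuations. A third moment estimate shows that a single constraint is unlikely ever to remove most of the survivors.

Let $c<2$. Fix $\delta\in(0,1)$ small enough that
$$\gamma:=(1+\delta)^2(c+\delta)/4<1/2,$$
and put $t=((c+\delta)L/n)^{1/4}$. Call a match $e$ *good* if $x_e,y_e\le t-\varepsilon$. Matches are good independently with probability $\rho=(t-\varepsilon)^2=\Theta(t^2)$, so $\rho\ge n^{-1/2}$.

For $f=(m,w)$ define
$$a_f=(t-x_f)_+,\qquad b_f=(t-y_f)_+,\qquad p_f=a_fb_f,$$
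$$S_f=\{e\ni m: s(e,w)<b_f\},\qquad T_f=\{e\ni w: s(e,m)<a_f\}.$$
To make these definitions meaningful for $e=f$, we add two fresh uniform variables $s(f,m)$ and $s(f,w)$ to the bundle of $f$. Note that $p_f\le t^2$ and $\mathbb Ep_f=t^4/4$.

Say that $f$ *kills* a perfect matching $A$ if $A(m)\in S_f$ and $A(w)\in T_f$.

**Lemma 2.** *A perfect matching $A$ of good matches that is killed by no $f\notin A$ is stable.*

*Proof.* Both right-hand sides in (1) are at most $t$, so a pair that blocks by forming a match also kills $A$. The remaining deviations only sever one or two matches. In such a deviation, each deviator loses an own value of at least $1-t$ and gains at most $\varepsilon$ from the other severed match. ∎

**Lemma 3.** *W.h.p. the own values have the following properties.*

1. *For every $k$ and all $M'\subseteq M$, $W'\subseteq W$ of size $k$,*
$$\sum_{f\in M'\times W'}p_f\le(1+\delta)k^2t^4/4+kt^2L^2 .$$
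2. *For every agent $z$, $\sum_{f\ni z}p_f\le nt^4$.*
3. *There is a probability measure $\mu$ on perfect matchings of good matches such that $\mu(I\subseteq A)\le2q^{|I|}$ for every set $I$ of matches, where $q=L^2/\sqrt n$.*

*Proof.* Apply (F1) to the variables $p_f/t^2$. For the first property take $u=kL^2$ and a union bound over at most $n^{2k}$ pairs of sets. For the second take $u=nt^2/2$.

For the third, retain each good match independently with probability $L^2/(n\rho)\le q$. Overall, each match is then retained independently with probability $L^2/n$. By (F2), w.h.p. the own values are such that the retained matches contain a perfect matching with conditional probability at least $1/2$. Let $\mu$ be the law of the lexicographically first such matching, given that one exists. ∎

Now condition on own values that satisfy Lemma 3. All the sets $S_f$ and $T_f$ are then independent. They contain each eligible match independently with probability $b_f$ and $a_f$, respectively. In particular, $f$ kills each perfect matching with probability exactly $p_f$.

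For perfect matchings $A$ and $A'$, let $C_f(A,A')$ be the covariance of the indicators that $f$ kills $A$ and that $f$ kills $A'$. Write $\mathbf 1_z$ for the indicator that $A(z)=A'(z)$. The probability that $f=(m,w)$ kills both is
$$\big(b_f^2+b_f(1-b_f)\mathbf 1_m\big)\big(a_f^2+a_f(1-a_f)\mathbf 1_w\big).$$
Hence $0\le C_f\le p_f(t\mathbf 1_m+t\mathbf 1_w+\mathbf 1_m\mathbf 1_w)$. With $k=|A\cap A'|$, Lemma 3 gives
$$\sum_fC_f\le2knt^5+(1+\delta)k^2t^4/4+kt^2L^2 .$$
Since $nt^5=n^{-1/4+o(1)}$, it follows that
$$(1+\delta)\sum_fC_f(A,A')\le R(k):=\gamma k^2L/n+kn^{-1/5}. \tag{3}$$

Let $f_1,\dots,f_{n^2}$ be a uniformly random ordering of $M\times W$. At step $i$ we reveal $f_i$, $S_{f_i}$ and $T_{f_i}$. Define
$$X_i(A)=\prod_{j\le i}\frac{\mathbf 1[f_j\text{ does not kill }A]}{1-p_{f_j}},\qquad Z_i=\sum_A\mu(A)X_i(A).$$
When $Z_i>0$, let $\nu_i(A)=\mu(A)X_i(A)/Z_i$. This is $\mu$ conditioned on surviving the first $i$ steps.

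Put $k_1=\lceil n^{0.55}\rceil$, $k_2=\lceil n^{0.45}\rceil$ and $K=n^{0.4}$, and note that $R(k_1)\le2n^{0.35}$. Let $\mathcal P$ be the set of pairs of perfect matchings that share more than $k_1$ matches. Let $\mathcal Q$ be the set of triples in which every two matchings share at most $k_1$ matches and all three share at least $k_2$. Define
$$B_i=\sum_{(A_1,A_2)\in\mathcal P}\ \prod_{j=1}^2\mu(A_j)X_i(A_j),\qquad B_i'=\sum_{(A_1,A_2,A_3)\in\mathcal Q}\ \prod_{j=1}^3\mu(A_j)X_i(A_j).$$

**Lemma 4.** *W.h.p. $B_i\le e^{-k_1}$ and $B_i'\le e^{-k_2}$ for all $0\le i\le n^2$.*

*Proof.* A pair $f$ kills neither of two given matchings with probability $(1-p_f)^2+C_f$. It kills all of three given matchings with probability at least $p_f^3$. By inclusion–exclusion, it kills none of the three with probability at most $(1-p_f)^3+\sum_{j<l}C_f(A_j,A_l)$. Since $(1-p_f)^{-3}\le1+\delta$, independence and (3) give
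$$\mathbb E\prod_{j=1}^rX_i(A_j)\le\exp\Big(\sum_{j<l\le r}R(|A_j\cap A_l|)\Big)\qquad(r=2,3).$$

Two independent samples from $\mu$ share exactly $k$ matches with probability at most $2\binom nkq^k$. Therefore
$$\mathbb EB_i\le2\sum_{k_1<k\le n}\varphi(k)^k,\qquad\text{where }\ \varphi(k)=e^2\,\frac{nq}{k}\,n^{\gamma k/n}.$$
The function $\ln\varphi$ is convex. Moreover, $\varphi(k_1)=n^{-0.05+o(1)}$ and $\varphi(n)=n^{\gamma-1/2+o(1)}$ both tend to zero. So $\varphi\to0$ uniformly on $[k_1,n]$, and $\mathbb EB_i\le e^{-2k_1}$.

Three independent samples share at least $k_2$ matches with probability at most $4\binom n{k_2}q^{2k_2}$. Since $nq^2=L^4$,
$$\mathbb EB_i'\le4\,(eL^4/k_2)^{k_2}\,e^{6n^{0.35}}\le e^{-2k_2}.$$
Markov's inequality and a union bound over $i$ finish the proof. ∎

Call an index $i$ *regular* if $Z_i\ge e^{-K}$, $B_i\le e^{-k_1}$ and $B_i'\le e^{-k_2}$.

**Lemma 5.** *Condition on the first $i$ steps, and suppose that $i$ is regular. For each unrevealed pair $f$, let $\kappa_f=\nu_i(\{A: f\text{ kills }A\})$. Then $\mathbb E\kappa_f=p_f$ and, summing over the unrevealed pairs,*
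$$\sum_f\operatorname{Var}\kappa_f\le3n^{0.35},\qquad\sum_f\Pr[\kappa_f>1/2]\le n^{-0.04}.$$

*Proof.* Every perfect matching is killed with probability $p_f$, which gives the expectation.

Let $A_1,A_2,A_3$ be independent samples from $\nu_i$. By regularity,
$$\Pr[|A_1\cap A_2|>k_1]\le e^{2K-k_1},\qquad\Pr[|A_1\cap A_2\cap A_3|\ge k_2]\le3e^{2K-k_1}+e^{3K-k_2},$$
and both bounds are below $n^{-2}$. We have $\operatorname{Var}\kappa_f=\mathbb E\,C_f(A_1,A_2)$. By (3), the variances sum to at most $R(k_1)+n^{-2}R(n)\le3n^{0.35}$.

Let $\pi_e=\nu_i(e\in A)$. Then
$$\sum_e\pi_e^3=\mathbb E|A_1\cap A_2\cap A_3|\le2k_2 .$$
Call a match $e$ *heavy* if $\pi_e>1/40$, and call an agent heavy if it lies in a heavy match. There are $O(n^{0.45})$ heavy agents. Since $\sum_{e\ni z}\pi_e=1$, each agent $z$ lies in at most $40$ heavy matches.

If $\kappa_f>1/2$ for $f=(m,w)$, then both $\sum_{e\in S_f}\pi_e$ and $\sum_{e\in T_f}\pi_e$ exceed $1/2$. Consider the contribution of the non-heavy matches to either sum. Multiplied by $40$, it is a sum of independent $[0,1]$-valued variables with mean at most $40t$. By (F1), the contribution exceeds $1/2$ with probability at most $(2et)^{20}\le n^{-4}$. If neither contribution exceeds $1/2$, then each of the independent sets $S_f$ and $T_f$ must contain a heavy match. Hence
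$$\Pr[\kappa_f>1/2]\le2n^{-4}+1600\,p_f\,\mathbf 1[m\text{ and }w\text{ are heavy}].$$
Apply Lemma 3(1) to sets of size $O(n^{0.45})$ that contain all heavy agents. The sum over $f$ is then
$$O\big(n^{-2}+n^{0.9}t^4+n^{0.45}t^2L^2\big)=n^{-0.05+o(1)}.\qquad∎$$

*Proof of the lower bound in Theorem 1.* Let $\tau$ be the first index that is not regular, or $n^2$ if there is none. For $1\le i\le\tau$, let $\kappa^{(i)}$ be the $\nu_{i-1}$-mass killed by $f_i$. Then
$$Z_i=Z_{i-1}(1+\eta_i),\qquad\text{where }\ \eta_i=\frac{p_{f_i}-\kappa^{(i)}}{1-p_{f_i}} .$$
Given the first $i-1$ steps, $f_i$ is uniform among $n^2-i+1$ pairs. On the event $i\le\tau$, Lemma 5 therefore gives, conditionally on those steps,
$$\mathbb E\eta_i=0,\qquad\mathbb E\eta_i^2\le\frac{6n^{0.35}}{n^2-i+1},\qquad\Pr[\kappa^{(i)}>1/2]\le\frac{n^{-0.04}}{n^2-i+1}.$$

The reciprocals of the denominators sum to at most $3L$. Thus w.h.p. $\kappa^{(i)}\le1/2$, and hence $\eta_i\ge-1/2$, for every $i\le\tau$. The $\eta_i$ are martingale differences, so
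$$\mathbb E\Big(\sum_{i\le\tau}\eta_i\Big)^2=\mathbb E\sum_{i\le\tau}\eta_i^2\le18n^{0.35}L=o(K).$$
It follows that w.h.p. both $|\sum_{i\le\tau}\eta_i|$ and $\sum_{i\le\tau}\eta_i^2$ are at most $K/2$. Since $\ln(1+\eta)\ge\eta-\eta^2$ for $\eta\ge-1/2$, we obtain $Z_\tau\ge e^{-K}$.

Together with Lemma 4, this shows that w.h.p. $\tau$ is itself regular. Then $\tau=n^2$ and $Z_{n^2}\ge e^{-K}$. By Lemma 3(1) with $k=n$, the matchings that are never killed have $\mu$-mass
$$Z_{n^2}\prod_f(1-p_f)\ge\exp\Big(-K-(1+\delta)\sum_fp_f\Big)\ge n^{-\gamma n-o(n)} .$$
Each matching has mass at most $2q^n=n^{-n/2+o(n)}$. By Lemma 2, there are at least $n^{(1/2-\gamma)n-o(n)}$ stable matchings. Finally, $\gamma\to c/4$ as $\delta\to0$. ∎

### 3.2 Computing Neutral Stable Matchings

The method of [3] for non-negative games uses only own values. Such methods stop working far below the threshold.

**Theorem 2.** *Suppose that $n\varepsilon^2\to\infty$. Any rule that selects a perfect matching of $G(n,\varepsilon)$ from the own values alone, such as Gale–Shapley with complete lists, w.h.p. returns an unstable matching.*

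*Proof.* Condition on the own values and on the selected matching $A$. The pairs $f\notin A$ hit $A$ independently, with probabilities $h_f=(\varepsilon-x_f)_+(\varepsilon-y_f)_+$. The sum of all the $h_f$ has mean $n^2\varepsilon^4/4$ and variance at most $n^2\varepsilon^6$, so w.h.p. it exceeds $n^2\varepsilon^4/5$. The matches of $A$ contribute at most $n\varepsilon^2$ to it. Hence $A$ is stable with conditional probability at most $\exp(n\varepsilon^2-n^2\varepsilon^4/5)$, which tends to zero. ∎

Using the externalities, we can come within a constant factor of the threshold. We count arithmetic operations on values at unit cost.

**Theorem 3.** *Suppose that $n\varepsilon^4/\ln n\to c<1$. There is a randomized polynomial-time algorithm that w.h.p. finds a neutral pairwise stable matching of $G(n,\varepsilon)$.*

Choose $\delta>0$ such that $(1+\delta)(1+2\delta)(c+\delta)<1-4\delta$. Define $t$, $\rho$, good matches, $a_f$, $b_f$, $p_f$, $S_f$ and $T_f$ as in Section 3.1.

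**Algorithm 1.** Split the agents into $\lceil n^\delta\rceil$ batches of nearly equal size, each with as many men as women. Start with $A=\emptyset$ and process the batches in order. For a batch with $r$ men, do the following.

1. For each man $m$ and woman $w$ of the batch, compute
$$F_m=\{f=(m,w'): w'\text{ is in an earlier batch},\ A(w')\in T_f\},\qquad\lambda_m=\prod_{f\in F_m}(1-b_f),$$
$$F_w=\{f=(m',w): m'\text{ is in an earlier batch},\ A(m')\in S_f\},\qquad\lambda_w=\prod_{f\in F_w}(1-a_f).$$
2. Call a match $e=(m,w)$ within the batch *compatible* if $e\notin S_f$ for all $f\in F_m$ and $e\notin T_f$ for all $f\in F_w$. Put each good compatible match into a graph $H$ independently with probability $\min\{1,L^2/(r\rho\lambda_m\lambda_w)\}$.
3. Mark $e=(m,w)\in H$ if there is a pair $f=(m,w')\ne e$ within the batch such that $e\in S_f$ and $T_f\setminus\{f\}$ meets $H$.
4. Add to $A$ a perfect matching of the batch that consists of unmarked matches of $H$. Report failure if there is none.

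*Proof of Theorem 3.* The algorithm runs in polynomial time. Suppose that it does not fail. Step 2 ensures that no pair from different batches kills $A$, and Step 3 ensures the same for pairs $f\notin A$ within a batch. So $A$ is stable by Lemma 2. It remains to show that a given batch fails with probability $n^{-\omega(1)}$.

Condition on the run so far. It depends only on bundles whose two agents lie in earlier batches. For a man $m$ of the current batch, $\sum_{f\in F_m}b_f/t$ is a sum of independent $[0,1]$-valued variables with mean at most $nt^3/4=n^{1/4+o(1)}$. By (F1), it is at most $(1+2\delta)nt^3/4$ except with probability $n^{-\omega(1)}$. In that case
$$\lambda_m\ge\exp\big(-(1+\delta)(1+2\delta)nt^4/4\big)\ge n^{-1/4+\delta}.$$
The same holds for the women. Since $r\ge n^{1-\delta}/3$, we get $r\rho\lambda_m\lambda_w\ge n^\delta/3\ge L^2$.

Condition further on the variables used in Step 1. Whether $e=(m,w)$ is good and compatible depends on $x_e$, $y_e$ and the variables $s(e,z)$ with $z$ in earlier batches. None of these has been revealed, and they are different for different $e$. Thus the matches are good and compatible independently, with probabilities $\rho\lambda_m\lambda_w$. It follows that $H$ contains each match of the batch independently with probability $L^2/r$.

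Reveal $H$ and the own values within the batch. By (F1), except with probability $n^{-\omega(1)}$, all degrees in $H$ are at most $2L^2$, and each man lies in at most $2rt^2$ pairs $f$ of the batch with $p_f>0$.

Next reveal the sets $T_f$ for the pairs $f$ within the batch. Let $N_m$ count the pairs $f\ni m$ of the batch such that $p_f>0$ and $T_f\setminus\{f\}$ meets $H$. This is a sum of independent indicators with mean at most $4rt^3L^2=o(1/t)$. By (F1), all $N_m$ are at most $1/(2t)$ except with probability $n^{-\omega(1)}$.

Whether $e=(m,w)\in H$ is marked now depends only on the unrevealed variables $s(e,w')$ with $w'$ in the batch. So the marks are independent, and each has probability at most $tN_m\le1/2$. Thin the unmarked matches further so that each match of $H$ remains with probability exactly $1/2$. Outside the exceptional events above, the result agrees with a random bipartite graph of edge probability $L^2/(2r)$. Now (F2) applies. ∎

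Beyond $c=1$, the stable matchings exhibit a gap in their mutual distances.

**Theorem 4.** *Suppose that $n\varepsilon^4/\ln n\to c\in(1,2)$, and fix $0<\alpha_1<\alpha_2<2-2/c$. W.h.p., for all but an $n^{-\Omega(n)}$ fraction of the stable matchings $A$ of $G(n,\varepsilon)$, no stable matching $A'$ satisfies $\alpha_1n\le|A\setminus A'|\le\alpha_2n$.*

*Proof.* By Lemma 1 we may restrict attention to tidy matchings. Fix matchings $A$ and $A'$ of size at least $n-n^{2/3}$ with $|A\setminus A'|=\alpha n$. There are at most $n^{(1+\alpha)n+o(n)}$ such pairs. By (2) applied to $A\cup A'$, both matchings are tidy with probability at most $n^{-(1+\alpha)n/2+o(n)}$.

There are $n^2-o(n^2)$ pairs $f\notin A\cup A'$ whose agents are matched in both $A$ and $A'$. Each hits $A$ with probability $p_0$. For all but at most $(1-\alpha)^2n^2$ of them, some agent of $f$ has different matches in $A$ and $A'$. Hitting both matchings then requires one more independent variable to be below $\varepsilon$. So such a pair hits at least one of the matchings with probability at least $(2-\varepsilon)p_0$.

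By independence of the bundles, the conditional probability that neither matching is hit is at most
$$\exp\big(-p_0n^2(2-(1-\alpha)^2-o(1))\big).$$
The expected number of tidy stable pairs at distance $\alpha n$ is therefore at most $n^{\psi(\alpha)n+o(n)}$, where
$$\psi(\alpha)=\frac{1+\alpha}2-\frac c4(1+2\alpha-\alpha^2)=\frac{2-c}4-\frac{c\alpha}4\Big(2-\frac2c-\alpha\Big).$$
On $[\alpha_1,\alpha_2]$ this is below $(2-c)/4$ by a positive constant. Sum over the at most $n$ possible distances, apply Markov's inequality, and compare with Theorem 1. ∎

### 3.3 Optimistic Stability

**Theorem 5.** *If $\varepsilon\le1/4$, then w.h.p. $G(n,\varepsilon)$ has no optimistic pairwise stable matching.*

*Proof.* By Hoeffding's inequality, w.h.p. every match has total value at most $0.6n$ to the men and at most $0.6n$ to the women. In every matching, some man and some woman then have utility at most $0.6n$.

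A value exceeds $0.7$ with probability at least $0.05$. By (F2), w.h.p. the following holds for every agent $z$: after any one man and any one woman are removed, the remaining agents have a perfect matching whose matches are all worth more than $0.7$ to $z$.

If one of the two low-utility agents is matched, it can sever its match and hope for at least $0.7(n-1)$. If both are unmatched, they can form a match, and each hopes for at least $0.7(n-1)-\varepsilon$. Both amounts exceed $0.6n$. ∎

### 3.4 Pessimistic Stability

**Theorem 6.** *If $\varepsilon\le1/4$, then any fixed perfect matching of $G(n,\varepsilon)$ is w.h.p. pessimistic pairwise stable.*

*Proof.* Each utility is a sum of $n$ independent bounded values with mean at least $1/4$, so w.h.p. all utilities exceed $1$. If the outsiders dissolve all their matches, a coalition of at most two agents is left with at most one match. A pessimistic deviator therefore expects at most $1$. ∎

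## 4 Set Stability

Theorem 5 also rules out optimistic setwise stable matchings. For neutral agents, the abundance in Theorem 1 disappears as soon as two couples can exchange partners.

**Theorem 7.** *For every $\varepsilon\le1/2$, w.h.p. each matching of $G(n,\varepsilon)$ is blocked under neutrality by a coalition of at most four agents.*

*Proof.* By Lemma 1, it suffices to consider matchings with at least $n/2$ matches. Suppose that $(m,w)$ and $(m',w')$ exchange partners. Whatever his current own value, $m$ gains if
$$\Pi(m,w'|m)+\Pi(m',w|m)-\Pi(m',w'|m)>1-\varepsilon .$$
This has probability $1/6$. The corresponding events for different agents and different pairs of couples use disjoint sets of values. Thus a fixed matching avoids all such exchanges with probability at most $(1-6^{-4})^{\Omega(n^2)}$. A union bound over at most $(n+1)^n$ matchings completes the proof. ∎

Table 1 collects the existence results.

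**Table 1.** Stable sets of $G(n,\varepsilon)$, w.h.p., for $\varepsilon\le1/4$ and $n\varepsilon^4/\ln n\to c$.

| | Neutral | Optimistic | Pessimistic |
|---|---|---|---|
| Pairwise | non-empty if $c<2$, empty if $c>2$ | empty | non-empty |
| Setwise | empty | empty | not settled here |

## 5 Related Work

Sasaki and Toda [14] introduced externalities into the marriage problem. The additive model and the three attitudes studied here are due to Brânzei *et al.* [3], who consider worst-case existence and complexity. Mumcu and Saglam [10] and Bonifacio, Fonseca-Mairena and Neme [2] give deterministic conditions for existence when deviators are myopic.

The closest probabilistic results are those of Braitt and Torres-Martínez [4] and Piazza and Torres-Martínez [12]. They study markets with externalities and random preferences, and obtain asymptotic stability when deviators are sufficiently prudent about the reactions of others. Our neutral agents anticipate no reaction, and additivity makes their evaluations of different matchings strongly dependent. We are not aware of an earlier existence threshold or counting result for this model.

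Without externalities, Knuth [9] expressed the probability of stability as an integral, and Pittel [13] used it to estimate the expected number of stable matchings. Lemma 1 follows their idea of conditioning on the values of the matched pairs. Chin and Michelen [5] recently proved that the random roommates problem typically has no solution.

Our lower bound builds on ideas from random constraint satisfaction. Johansson, Kahn and Vu [8] follow the logarithm of a solution count under successive random deletions. Perkins and Xu [11] control such a process through the overlap of two surviving solutions. The measure in Lemma 3(3) is spread, up to a factor of two, in the sense used by Frankston, Kahn, Narayanan and Park [6]. The additional step needed here is the use of triple overlaps to limit the number of heavy matches. Pair overlaps are of order about $\sqrt n$, which is too large for the estimate in Lemma 5.

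Theorem 4 is analogous to the shattering results of Achlioptas and Coja-Oghlan [1]. The factor of two in $c$ between Theorems 1 and 3 parallels the gap between largest and greedy independent sets in random graphs [7].

## 6 Discussion

In the uniform model, neutral pairwise stability survives a fraction $(2\ln n/n)^{1/4}$ of negative values, to first order. This is far more than the fraction, of order $n^{-1/2}$, beyond which externality-blind rules fail.

Several questions remain. We have not determined the behaviour at $c=2$. Theorem 4 suggests that finding a stable matching may be hard for $1<c<2$, but it is not a hardness proof. It would also be useful to locate the threshold when externalities are much smaller than own values, since that regime connects our model to the classical random marriage problem. Finally, we leave open whether the pessimistic setwise stable set is typically non-empty.

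## 7 Appendix

*Proof of (F1).* For $\theta>0$ we have $\mathbb Ee^{\theta Y}\le\exp(\bar y(e^\theta-1))$. For the first bound, take $\theta=\delta$ and use $e^\delta-1\le\delta+\delta^2$. For the second, take $\theta=\ln(u/\bar y)$ when $u>\bar y$; otherwise the bound is trivial. ∎

*Proof of (F2).* By Hall's theorem, if there is no perfect matching, then there are non-empty sets on opposite sides with total size $r+1$ and no edge between them. If the smaller set has size $j$, there are at most $2n^{2j}$ choices for the two sets. Each choice spans no edge with probability at most $e^{-jL^2/4}$. Summing over $j\ge1$ gives $n^{-\omega(1)}$. ∎
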